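# How Many Mini-Batches Does It Take to Locate the Edge of Stability?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2026) define the Edge of Stability (EoS) of stochastic training through a critical learning rate $\eta_\star$. It is the mean-square stability threshold of the local quadratic dynamics on the positive eigenspace of the population curvature. Their accuracy theorem concerns an idealized detector that evaluates exact expectations, and it contains a compensation error that persists at every horizon. We give a detector with neither limitation. It uses only Hessian-vector products, allows momentum and weight decay, and needs no spectral gap at zero. It is consistent under finite second moments. For bounded Hessians in dimension $d$, it attains relative error $\varepsilon$ with probability $1-\delta$ from
$$O\!\left(\frac{\log^{3/2}(1/\varepsilon)}{(\varepsilon\mu)^3}\,\log\frac d\delta\right)$$
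mini-batches, where $\mu$ is a lower bound on the curvature of the critical mode. The number of Hessian-vector products is polylogarithmic in $d$. We also prove a matching lower bound on the number of mini-batches for every estimator, including both logarithmic factors.

## 1 Introduction

Gradient descent on a convex quadratic is stable up to the learning rate (LR) $2/\lambda_{\max}$, and full-batch neural network training tends to settle at this boundary (Cohen et al., 2021). Mini-batch training complicates the picture in two ways. Hessian noise moves the boundary, and negative curvature makes the quadratic model diverge at every LR.

Cai et al. (2026) handle both effects by defining $\eta_\star$ as the mean-square threshold on the positive eigenspace. To estimate it, they replace the projection onto that eigenspace by *compensation*, a shift $\lambda_cI$ large enough to remove all negative curvature. They then simulate $T$ steps and compare the displacement with a cutoff $M$. Their main accuracy result (Theorem C.16, in the simplified form of Corollary F.8) reads
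$$\left|\frac1{\bar\eta_\star(M,T)}-\frac1{\eta_\star}\right|\le\frac{1-\beta_1}{2(1+\beta_1)}\lambda_c+\frac v2+O\!\left(\frac{1+\log M}T\right),$$
where $\beta_1$ is the momentum and $v$ is a noise level.

This guarantee is limited in three respects.

(i) The first two terms do not decrease with more computation, and the bias is real. In their example with SGD, samples $\operatorname{diag}(1,-\sigma\pm\sqrt{2\sigma})$ and $\lambda_c=2\sigma$, the compensated threshold is less than half of $\eta_\star$ however small $\sigma$ is.

(ii) The detector $\bar\eta_\star$ requires exact expectations from every unit initial displacement, so the theorem does not cover a finite computation.

(iii) The theorem assumes that the compensated mean is positive definite and that its critical LR passes the cutoff.

**Our Contributions.** We remove these limitations and determine the sample complexity of the problem.

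- We construct a *filtered detector* whose error relative to $\eta_\star$ itself can be made arbitrarily small, with high probability, using finitely many Hessian-vector products (HVPs). It needs no assumption on acceptance, on the size of the negative curvature relative to the positive curvature, or on a spectral gap. See Theorem 4.1.
- We show that its number of mini-batches is optimal up to a constant factor, even among estimators that see each Hessian in full. See Theorem 4.2. The optimal error from $n$ mini-batches decays like $n^{-1/3}\sqrt{\log n}$, which is slower than the parametric rate.

## 2 Related Work

**Stochastic Edge of Stability.** Mean-square analyses of SGD include Wu et al. (2018) and Ma and Ying (2021). Mulayoff and Michaeli (2024) express the exact SGD threshold at a minimum as an eigenvalue of a $d^2\times d^2$ matrix. Andreyev and Beneventano (2024) study a different statistic, batch sharpness. Meterez et al. (2026) probe the stability of language models using the Gauss–Newton matrix, which has no negative curvature.

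**Estimating Second-Moment Growth.** Finite-sample results for linear systems with multiplicative noise include Xing et al. (2021) and Coppens and Patrinos (2022). Vanneste (2010) estimates moment growth by resampling. These settings involve no projection onto an unknown eigenspace, which is the source of our cube-root rate.

**Tools.** Approximating spectral projections by polynomials is standard (Frostig et al., 2016). Our simulation step is a Gaussian tensor-train sketch, and its variance bound is known (Rakhshan and Rabusseau, 2020; Camaño et al., 2026; Bujanović et al., 2026). We also use a weighted form of the argument of Davis and Kahan (1970), and the $\chi^2$ mixture method (Ingster and Suslina, 2003).

**Comparison with Cai et al. (2026).** We keep their model and target, and we rely on their stability criterion (Proposition 3.2). The new ingredients are a perturbation bound for the projected threshold that needs no spectral gap, a filter that attains it, and a matching lower bound. We know of no earlier finite-sample guarantee for this threshold.

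## 3 Preliminary

**Notation.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\rho$ for the spectral radius. Scalar functions, including $a_+=\max\{a,0\}$ and indicators, act on symmetric matrices through their eigenvalues. Positive constants $C,c$ depend only on $\beta_1$ and on the number $B$ below, and may change between lines.

**Problem Setup.** Fix a checkpoint, a preconditioner $P\succ0$, momentum $\beta_1\in[0,1)$ and weight decay $\lambda_{\rm WD}\ge0$. The effective mini-batch curvatures
$$A_t=P^{-1/2}H_{\mathcal B_t}P^{-1/2}+\lambda_{\rm WD}I$$
are i.i.d. symmetric $d\times d$ matrices with mean $A$ and noise $\Delta_t=A_t-A$. Multiplying a vector by $A_t$ costs one HVP. Perturbations of the local dynamics follow
$$x_{t+1}=[(1+b)I-\alpha A_t]x_t-bx_{t-1},\qquad b=\beta_1(1-\eta\lambda_{\rm WD}),\quad\alpha=(1-\beta_1)\eta.\tag{1}$$
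We work with the inverse LR $z=1/\eta$. Let $F_t$ be the transition matrix of $(x_t,x_{t-1})$, and let $\mathcal T_z(S)=\mathbb E[F_tSF_t^\top]$. The system is *stable* if $\rho(\mathcal T_z)<1$.

Let $\Pi=\mathbf 1_{(0,\infty)}(A)\neq0$. The critical LR $\eta_\star=1/z_\star$ is the supremum of the stable LRs for the samples $\Pi A_t\Pi$ on the range of $\Pi$.

**Assumption 3.1.** For a known $B\ge1$, we have $z_\star\in[1,B]$, $\lambda_{\rm WD}\le1$ and $\|\mathbb EA_t^2\|\le B^2$.

This is a normalization. Suppose that second moments are finite and that $\eta_\star$ lies in a compact search window inside $(0,1/\lambda_{\rm WD}]$. Rescale $\eta$, $A_t$ and $\lambda_{\rm WD}$ so that the window ends at $1$, which leaves (1) unchanged. The assumption then holds for large $B$. In these units, errors in $z$ are relative errors up to a factor $B$.

**The Stability Form.** Put
$$s=z+\frac{\beta_1\lambda_{\rm WD}}{1-\beta_1},\qquad c_b=\frac{1-b}{1+b},\qquad k_b=\frac b{1-b^2}.$$
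For symmetric $X$ define
$$\mathcal E_z[X]=\mathbb E\operatorname{tr}(X\Delta_tX\Delta_t)+c_b\operatorname{tr}(XAXA)-k_b\|AX-XA\|_F^2-2s\operatorname{tr}(AX^2).\tag{2}$$
For $z\ge1$, the coefficient $b\in[0,\beta_1]$ is nondecreasing in $z$. Hence
$$\mathcal E_z[X]\ge\mathcal E_{z'}[X]+2(z'-z)\operatorname{tr}(AX^2)\qquad(1\le z\le z',\ X\succeq0).\tag{3}$$

**Proposition 3.2** (Cai et al., 2026, Theorem F.1, Proposition F.2, Corollary F.4 and Lemma F.13). *For any law with finite second moments and mean $A\succ0$, there is a critical inverse LR $z_c>0$ such that the following hold for $z\ge1$.*

*(a) Stability is equivalent to $z>z_c$, and also to $\mathcal E_z[X]<0$ for all nonzero $X\succeq0$. At $z=z_c$, the maximum of $\mathcal E_z$ over $X\succeq0$ with $\|X\|_F=1$ is zero.*

*(b) If $R\ge1$ and $\rho(\mathcal T_z)\le R$, then $\mathcal E_z[X]\le(R-1)(2\|A\|/\alpha+1/\alpha^2)\|X\|_F^2$ for all $X\succeq0$.*

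*(c) Write the last three terms of (2) as $-\langle X,\mathcal DX\rangle$ with $\mathcal D$ self-adjoint. If $z>z_c$, the noise-free recurrence with $x_{-1}=0$ and $\mathbb Ex_0x_0^\top=Q$ satisfies $\sum_{t\ge0}\mathbb Ex_tx_t^\top=\alpha^{-2}\mathcal D^{-1}(Q)$.*

On matrices supported on the range of $\Pi$, the projected and original laws have the same form (2). So there is an $X_\star\succeq0$ supported there with $\|X_\star\|_F=1$ and $\mathcal E_{z_\star}[X_\star]=0$. We call it a *critical mode*. Its curvature
$$\mu_\star=\operatorname{tr}(AX_\star^2)>0$$
also appears in the theorem of Cai et al. If there are several critical modes, we take one with the largest curvature.

## 4 Detecting the Edge of Stability by Filtering

### 4.1 The Filtered Detector

The inputs are $\varepsilon,\delta\in(0,1/2]$, a curvature scale $\mu\in(0,1]$, and a pool of samples $A_1,\dots,A_n$ with average $\hat A$. Set
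$$\gamma=\frac{c_0\,\varepsilon\mu}{\sqrt{\log(1/\varepsilon)}},\qquad m=\Big\lceil\log_2\frac\mu\gamma\Big\rceil,\qquad h=C_1\gamma\sqrt m,$$
$$M=\frac{2dB^2}{(1-\beta_1)^2\gamma},\qquad T=\Big\lceil\frac{C_2}\gamma\log(4M)\Big\rceil,\qquad r=40(T+1).$$
The constants $c_0,C_1,C_2$ depend only on $B$ and $\beta_1$ and are fixed in Appendix A.

**The filter.** Define
$$\phi(a)=\Big(\frac{\gamma}{\max\{a,\gamma\}}\Big)^{3/4},\qquad f=1-\phi^2.$$
There is a polynomial $\chi$ of degree at most $C\gamma^{-1}\log(1/\gamma)$ that maps $[-4B,4B]$ into $[0,1]$, is at most $\gamma$ on $[-4B,0]$, and is at least $1-\gamma$ on $[\gamma,4B]$. It is a rescaled approximation of the sign function (Gilyén et al., 2019, Lemma 25). Our filter is the polynomial
$$p(a)=\int_\gamma^{2B}\chi(a-t)f'(t)\,dt.$$

**The algorithm.**

1. *Filter the pool.* Let $\tilde A_i=p(\hat A)A_ip(\hat A)+hI$. The *filtered model* is the uniform law on these $n$ matrices, which are only ever applied to vectors.
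2. *Test a candidate $z$.* Let $\tilde F_i$ be the transition matrix of (1) for $\tilde A_i$. Draw $U_0\in\mathbb R^{2d\times r}$ and $\Gamma_{t,i}\in\mathbb R^{r\times r}$ with independent $N(0,1/r)$ entries, and run
$$U_{t+1}=\frac1{\sqrt n}\sum_{i=1}^n\tilde F_iU_t\Gamma_{t,i},\qquad 0\le t<T.$$
Repeat this $\lceil8\log(2J/\delta)\rceil$ times, where $J=\lceil\log_2(2B/\varepsilon)\rceil$. Accept $z$ if the median of $\|U_T\|_F^2$ is at most $3M/2$.
3. *Bisect.* Starting from $[1,B]$, test the midpoint $J$ times. An accepted midpoint becomes the upper endpoint, and a rejected one becomes the lower endpoint. Return $\hat\eta$, the reciprocal of the final upper endpoint.

The shift $h$ tends to zero with $\varepsilon$. A compensation coefficient, in contrast, must exceed $-\lambda_{\min}(A)$.

### 4.2 Guarantee

**Theorem 4.1 (Accuracy of the filtered detector).** *Let Assumption 3.1 hold. For all sufficiently large $n$, with probability at least $1-\delta$,*
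$$-\varepsilon\max\Big\{1,\frac\mu{\mu_\star}\Big\}\le\frac1{\hat\eta}-\frac1{\eta_\star}\le\varepsilon.$$
*If $\|A_t\|\le B$ almost surely, it suffices to take*
$$n=\left\lceil C\,\frac{\log^{3/2}(1/\varepsilon)}{(\varepsilon\mu)^3}\log\frac d\delta\right\rceil.$$
*The detector then uses at most $C(\varepsilon\mu)^{-6}\operatorname{polylog}\big(d/(\varepsilon\mu\delta)\big)$ HVPs.*

The error is at most $\varepsilon$ whenever $\mu_\star\ge\mu$. The detector can also be run without knowing $\mu_\star$. For bounded samples, taking $\mu=1$ and choosing $\varepsilon$ from $n$ gives
$$\left|\frac1{\hat\eta}-\frac1{\eta_\star}\right|\le\frac C{\mu_\star}\Big(\frac{\log(d/\delta)}n\Big)^{1/3}\sqrt{\log n}.$$
The proof is in Appendix A.

### 4.3 Optimality

**Theorem 4.2 (Matching lower bound).** *Fix $\beta_1\in[0,1)$, $\lambda_{\rm WD}\in[0,1]$ and $B\ge3$. There is a $c>0$ such that the following holds for $0<\varepsilon,\mu\le c$, $0<\delta\le1/4$ and $d\ge\log^2(1/\varepsilon)$.*

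*Suppose that a possibly randomized estimator observes $A_1,\dots,A_n$ in full. Suppose that it achieves $|1/\hat\eta-1/\eta_\star|\le\varepsilon$ with probability at least $1-\delta$ for every law satisfying Assumption 3.1, $\|A_t\|\le B$ and $\mu_\star\ge\mu$. Then*
$$n\ge c\,\frac{\log^{3/2}(1/\varepsilon)}{(\varepsilon\mu)^3}\log\frac d\delta.$$

The proof is in Appendix B. The hard instances have $-\lambda_{\min}(A)/\lambda_{\max}(A)=O(\varepsilon)$, so they lie in the regime that Cai et al. call the Edge of Convexity.

**Interpretation of the rate.** Informally, an error $\tau\approx n^{-1/2}$ in the mean tilts an eigenvector of curvature $\gamma$ into the discarded space by an angle $\tau/\gamma$. The tilt imports noise of variance $\tau^2/\gamma^2$, which overwhelms the curvature once $\gamma<\tau^{2/3}$. Such an unresolved direction can interact with all $m$ dyadic curvature scales between $\gamma$ and $\mu$. These interactions account for the factor $\sqrt m$.

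## 5 Conclusion

The projected critical LR can be estimated without persistent bias, and Theorems 4.1 and 4.2 give its sample complexity up to a constant. The HVP count is polylogarithmic in the dimension, but we do not show that its exponent $6$ is optimal, since the lower bound gives only $3$. We have not optimized the constants or evaluated the detector in experiments.

## References

- A. Andreyev and P. Beneventano. Edge of stochastic stability: Revisiting the edge of stability for SGD. arXiv:2412.20553, 2024.
- Z. Bujanović, D. Kressner and H. Olić. Stochastic trace estimation with tensor train random vectors. arXiv:2606.15679, 2026.
- Y. Cai, H. Wen, H. Huang, D. Liu, Y. Ma and K. Lyu. Does LLM pre-training typically occur at the edge of stability? arXiv:2610.36778, 2026.
- C. Camaño, E. Epperly, R. Meyer and J. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.
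- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- P. Coppens and P. Patrinos. Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062, 2022.
- C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation III. SIAM J. Numer. Anal., 1970.
- R. Frostig, C. Musco, C. Musco and A. Sidford. Principal component projection without principal component analysis. ICML, 2016.
- A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019. arXiv:1806.01838.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.
- A. Meterez, P. Nair, D. Morwani, C. Pehlevan, S. Kakade and A. Damian. A defense of the quadratic model. arXiv:2607.21716, 2026.
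- R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.
- B. Rakhshan and G. Rabusseau. Tensorized random projections. AISTATS, 2020.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- J. Vanneste. Estimating generalised Lyapunov exponents for products of random matrices. Phys. Rev. E, 2010.
- L. Wu, C. Ma and W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS, 2018.
- Y. Xing, B. Gravell, X. He, K. H. Johansson and T. Summers. Identification of linear systems with multiplicative noise from multiple trajectory data. arXiv:2106.16078, 2021.

## A Proof of the Detector Bound

Put $\zeta=\gamma\sqrt m/\mu$ and $\zeta_\star=\zeta\max\{1,\mu/\mu_\star\}$. The constant $c_0\le1/4$ is chosen last, and no other constant depends on it. Since $m\le C\log(1/c_0)\log(1/\varepsilon)$, this choice makes $\zeta/\varepsilon$ smaller than any prescribed constant.

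Let $\Omega$ be the event that
$$\|\hat A-A\|\le\gamma^{3/2},\qquad\Big\|\frac1n\sum_iA_i\otimes A_i-\mathbb E[A_t\otimes A_t]\Big\|\le\gamma^{3/2}.$$
On $\Omega$, the spectra of $A$ and $\hat A$ lie in $[-2B,2B]$. Tildes denote quantities of the filtered model.

### A.1 Proof from the Comparison Bound

The following deterministic statement is proved in Sections A.2 and A.3.

**Proposition A.1 (Comparison bound).** *On $\Omega$, the filtered model has positive definite mean. There is a constant $C_3$ such that, for $z\in[1,B]$:*

*(i) If $z\ge z_\star+C_3\zeta$, then $\tilde{\mathcal E}_z[X]\le-\gamma\|X\|_F^2$ for all $X\succeq0$.*

*(ii) If $z\le z_\star-C_3\zeta_\star$, then $\tilde{\mathcal E}_z[X]\ge\gamma\|X\|_F^2$ for some nonzero $X\succeq0$.*

*Proof of Theorem 4.1.*

**Step 1. The pool.** The law of large numbers gives $\mathbb P(\Omega)\to1$. For bounded samples we use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). It says that an average of $n$ independent centered symmetric $D\times D$ matrices of norm at most $L$ has norm above $\tau$ with probability at most $2De^{-n\tau^2/(8L^2)}$. Therefore
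$$\mathbb P(\Omega^c)\le4d^2e^{-n\gamma^3/(32B^4)}\le\delta/2$$
for the stated $n$. Fix a pool in $\Omega$, and put $\Theta=\operatorname{tr}\tilde{\mathcal T}_z^{\,T}(I_{2d})$.

**Step 2. In case (i), $\Theta\le M$.** The filtered model is stable by Proposition 3.2(a). Start it from $x_{-1}=0$ and $x_0\sim N(0,I)$, and put $X=\sum_{t\ge0}\mathbb Ex_tx_t^\top$. The noise terms $-\alpha\tilde\Delta_tx_t$ are uncorrelated with one another and with $x_0$. Adding their responses by Proposition 3.2(c) gives
$$\alpha^2\tilde{\mathcal D}(X)=I+\alpha^2\,\mathbb E[\tilde\Delta_tX\tilde\Delta_t].$$
Pairing with $X$, we get
$$\operatorname{tr}X=-\alpha^2\tilde{\mathcal E}_z[X]\ge\alpha^2\gamma\|X\|_F^2\ge\alpha^2\gamma(\operatorname{tr}X)^2/d.$$
So $\operatorname{tr}X\le d/(\alpha^2\gamma)\le M/2$. This bounds $\mathbb E\|(x_t,x_{t-1})\|^2$ at every time. A start $(0,x_{-1})$ becomes $(-bx_{-1},0)$ after one step, so the other block of $I_{2d}$ also contributes at most $M/2$.

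**Step 3. In case (ii), $\Theta\ge4M$.** Write $\rho=\rho(\tilde{\mathcal T}_z)$. Proposition 3.2(b) with $R=\max\{1,\rho\}$ gives $\rho\ge1+c\gamma$. By the Perron–Frobenius theorem for the positive semidefinite cone, $\tilde{\mathcal T}_z(S)=\rho S$ for some $S\succeq0$ with $\|S\|=1$. Since $S\preceq I$, we have $\Theta\ge\rho^T\ge4M$ for large $C_2$.

**Step 4. The sketch.** Given the past, the columns of $U_{t+1}$ are independent centered Gaussians with covariance $\tilde{\mathcal T}_z(U_tU_t^\top)/r$. A positive semidefinite quadratic form of a centered Gaussian has variance at most twice its squared mean. Thus
$$V_t=\operatorname{tr}\tilde{\mathcal T}_z^{\,T-t}(U_tU_t^\top),\qquad V_{-1}=\Theta,$$
is a martingale with $\mathbb E[V_{t+1}^2\mid\text{past}]\le(1+2/r)V_t^2$.

It follows that $V_T=\|U_T\|_F^2$ has variance at most $(e^{1/20}-1)\Theta^2$. By Chebyshev's inequality, $|V_T-\Theta|\le\Theta/2$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to lie in this range with probability at most $\delta/(2J)$.

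**Step 5. Bisection and cost.** With total probability at least $1-\delta$, every query in case (i) is accepted and every query in case (ii) is rejected. The final upper endpoint is then at least $z_\star-C_3\zeta_\star$, and the final lower endpoint is at most $z_\star+C_3\zeta$. They differ by at most $\varepsilon/2$. Choosing $c_0$ so that $C_3\zeta\le\varepsilon/2$ proves the error bound.

Both factors $p(\hat A)$ can be taken outside the sum over $i$ in the sketch. One step therefore costs $rn(2\deg p+1)$ HVPs. There are $TJ\lceil8\log(2J/\delta)\rceil$ steps, which gives the stated count. ∎

### A.2 Two Matrix Lemmas

From now on $\Omega$ holds, and $z=z_\star$ unless another value is displayed. Define
$$W=\Delta_t+\sqrt{c_b+2k_b}\,A,\qquad\mathcal W(X)=\mathbb E[WXW],\qquad G(a)=sa+k_ba^2,$$
and write $\mathcal W[X]=\langle X,\mathcal W(X)\rangle$. Expanding the commutator in (2) gives
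$$\mathcal E[X]=\mathcal W[X]-2\operatorname{tr}(G(A)X^2).\tag{4}$$
We have $a\le G(a)\le Ca$ on $[0,2B]$. The map $\mathcal W$ is self-adjoint and preserves positive semidefiniteness. By Cauchy–Schwarz, its operator norm on all $d\times d$ matrices is at most $\|\mathbb EW^2\|\le C$.

We use two elementary inequalities. Splitting a symmetric $X$ into its positive and negative parts gives
$$|\mathcal W[X]|\le\mathcal W[\,|X|\,].\tag{5}$$
Since $|X|^2=X^2$, the maximizers of the Rayleigh quotients below can be taken positive semidefinite. Also, for $S\succeq0$,
$$\|L_1^\top SL_2\|_F^2\le\|L_1^\top SL_1\|_F\,\|L_2^\top SL_2\|_F.\tag{6}$$
This is Cauchy–Schwarz for the two matrices $S^{1/2}L_iL_i^\top S^{1/2}$.

The first lemma limits how strongly a mode can couple distant curvature scales.

**Lemma A.2 (Coupling across scales).** *Let $H\succeq\gamma I$, $X\succeq0$, $\|X\|_F\le1$ and $HX+XH\succeq0$. Put $Z=H^{-1/2}(HX+XH)H^{-1/2}$. Then*
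$$\|Z\|_F\le C\Big(\sqrt m+\frac{\operatorname{tr}(HX^2)}\mu\Big),\qquad\|H^{1/2}XH^{-3/4}\|_F^2\le C\gamma^{-1/2}\|Z\|_F.$$

*Proof.* For $j\ge0$ let $P_j=\mathbf 1_{[2^j\gamma,2^{j+1}\gamma)}(H)$ and $x_j=\|P_jXP_j\|_F$. Then
$$\sum_jx_j^2\le1,\qquad\sum_j2^j\gamma x_j^2\le\operatorname{tr}(HX^2).$$
In an eigenbasis of $H$ with eigenvalues $H_i$, we have $Z_{il}=X_{il}(H_i+H_l)/\sqrt{H_iH_l}$. Hence $\|P_jZP_j\|_F\le3x_j$.

By (6), every $S\succeq0$ satisfies $\|S\|_F\le\sum_j\|P_jSP_j\|_F$. Apply this to $Z$, and use Cauchy–Schwarz separately on $j<m$ and $j\ge m$. Since $2^m\gamma\ge\mu$,
$$\|Z\|_F\le3\sum_jx_j\le3\sqrt m+3\sqrt{2\operatorname{tr}(HX^2)/\mu}.$$
This proves the first bound, because $m\ge1$.

The entries of $H^{1/2}XH^{-1/2}$ are at most those of $Z$ in absolute value. So (6) gives
$$\|H^{1/2}XH^{-3/4}\|_F^2\le\|ZH^{-1/4}\|_F^2\le\|Z\|_F\,\|H^{-1/4}ZH^{-1/4}\|_F.$$
The last factor is at most $3\sum_j(2^j\gamma)^{-1/2}x_j\le C\gamma^{-1/2}$. ∎

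The second lemma moves a test matrix between the population and empirical eigenspaces.

**Lemma A.3 (Change of eigenspace).** *Let $(A',A'')$ be $(A,\hat A)$ in either order, and let $0\le t\le3\gamma$. Put $Q=\mathbf 1_{[t+\gamma,\infty)}(A')$ and $\Psi=\mathbf 1_{(-\infty,t]}(A'')$. Then*
$$\|\phi(A')^{-1}Q\Psi\|\le C\sqrt\gamma.\tag{7}$$
*Let $Y=QYQ\succeq0$ with $\|Y\|_F\le1$, and put $Y'=(I-\Psi)Y(I-\Psi)$. For $g=G$ and for $g(a)=a$,*
$$\big|\operatorname{tr}(g(A'')Y'^2)-\operatorname{tr}(g(A')Y^2)\big|\le C\gamma.\tag{8}$$
*Moreover,*
$$\mathcal W[Y']\ge\mathcal W[Y]-4\operatorname{tr}\big(Y\Psi\,\mathcal W(Y)\big)-C\gamma.\tag{9}$$

*Proof.* Differentiating $e^{-u(A'-tI)}Q\Psi e^{-u(tI-A'')}$ in $u$ gives
$$Q\Psi=\int_0^\infty e^{-u(A'-tI)}Q(A'-A'')\Psi e^{-u(tI-A'')}\,du.$$
For $a\ge t+\gamma$ we have $a\le4(a-t)$, so
$$(a/\gamma)^{3/4}e^{-u(a-t)}\le C(\gamma u)^{-3/4}e^{-\gamma u/2}.$$
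The right side has integral $C/\gamma$. Also $\|A'-A''\|\le\gamma^{3/2}$ and $\|\Psi e^{-u(tI-A'')}\|\le1$. This proves (7). Since $\phi\le1$, it also gives $\|\Psi Y\|_F^2\le C\gamma$.

The matrix $L=g(A'')$ commutes with $\Psi$, so
$$\operatorname{tr}(LY^2)-\operatorname{tr}(LY'^2)=\operatorname{tr}(L\Psi Y^2\Psi)+\operatorname{tr}(L(I-\Psi)Y\Psi Y).$$
Each term has absolute value at most $\|L\|\|\Psi Y\|_F^2$. Together with $\|g(A')-g(A'')\|\le C\gamma^{3/2}$, this proves (8).

For (9), put $W'=(I-\Psi)W(I-\Psi)$. Convexity of the squared norm gives
$$\mathcal W[Y']=\mathbb E\|Y^{1/2}W'Y^{1/2}\|_F^2\ge2\,\mathbb E\operatorname{tr}(YW'YW)-\mathcal W[Y].$$
After expanding $W'$, the right side equals
$$\mathcal W[Y]-4\operatorname{tr}(Y\Psi\mathcal W(Y))+2\langle\Psi Y,\mathcal W(\Psi Y)\rangle.$$
The last term is at least $-C\gamma$. ∎

### A.3 Proof of the Comparison Bound

On $[-2B,2B]$, the definition of $p$ gives $0\le p\le1$ and
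$$f(a-\gamma)-\gamma\le p(a)\le f(a)+\gamma.$$
Let $f_0(a)$ be $p(a)$ clipped to $[f(a-\gamma),f(a)]$. Then $f_0(a)=0$ for $a\le\gamma$, and $f_0(a)\ge1/2$ for $a\ge3\gamma$. Moreover,
$$|p-f_0|\le\gamma,\qquad\phi^2\le1-f_0\le3\phi^2,\qquad|ap(a)^2-a_+|\le C\gamma.\tag{10}$$
The last bound uses $a_+\phi(a)^2\le\gamma$. Define
$$\Phi=f_0(\hat A),\qquad\hat\mu(X)=\operatorname{tr}(\hat A_+X^2),\qquad\mathcal F[X]=\mathcal W[\Phi X\Phi]-2\operatorname{tr}(G(\hat A_+)X^2).$$
We bound $\mathcal F$ from both sides and then compare it with $\tilde{\mathcal E}$.

**Lemma A.4 (Filtering creates little instability).** *For every $X\succeq0$,*
$$\mathcal F[X]\le C\gamma\big(\sqrt m\,\|X\|_F^2+\hat\mu(X)/\mu\big).$$

*Proof.* Let $K$ be a large constant, with $K\gamma\le\mu$ by the choice of $c_0$. The constants $C$ in this proof do not depend on $K$. Put
$$H=G(\hat A_+)+K\gamma\big(\sqrt m\,I+\hat A_+/\mu\big),\qquad Q=\mathbf 1_{[\gamma,\infty)}(\hat A).$$
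It suffices to prove $\mathcal W[\Phi X\Phi]\le2\operatorname{tr}(HX^2)$. Replacing $X$ by $QXQ$ preserves the left side and does not increase the right side. So we work on the range of $Q$.

**Step 1. An extremal matrix.** Suppose that the largest ratio of the two sides over symmetric $X$ is $\varrho>1$. By (5), applied to $\Phi W\Phi$, it is attained at some $X\succeq0$ with $\|X\|_F=1$. Put $Y=\Phi X\Phi$ and $S=\mathcal W(Y)/\varrho\succeq0$. Then $\|S\|_F\le C$, and the first-order condition is
$$\Phi S\Phi=HX+XH.$$
Let $\Lambda=\sqrt m+\hat\mu(X)/\mu$. We have $\operatorname{tr}(HX^2)\le C\hat\mu(X)+K\gamma\Lambda\le C\mu\Lambda$. Lemma A.2 and (6) therefore give
$$\|S\Phi H^{-1/2}\|_F^2\le\|S\|_F\,\|H^{-1/2}\Phi S\Phi H^{-1/2}\|_F\le C\Lambda.$$

**Step 2. Transfer to the population.** Apply Lemma A.3 with $(A',A'')=(\hat A,A)$ and $t=0$, so that $\Psi=I-\Pi$. The matrix $Y'$ is supported on the range of $\Pi$. Criticality gives
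$$\mathcal W[Y']/\varrho\le\mathcal W[Y']\le2\operatorname{tr}(G(A)Y'^2).$$
Divide (9) by $\varrho$, and use (8) and $\mathcal W[Y]/\varrho=2\operatorname{tr}(HX^2)$. This yields
$$\operatorname{tr}(HX^2)-\operatorname{tr}(G(\hat A)Y^2)\le2\operatorname{tr}(Y\Psi S)+C\gamma.\tag{11}$$
Put $N=\|H^{1/2}X\phi(\hat A)\|_F$. By (7) and Step 1,
$$\operatorname{tr}(Y\Psi S)=\operatorname{tr}\Big(H^{1/2}X\phi(\hat A)\cdot\Phi\,\phi(\hat A)^{-1}Q\Psi\cdot S\Phi H^{-1/2}\Big)\le CN\sqrt{\gamma\Lambda}.$$

**Step 3. The filter absorbs the cross term.** In an eigenbasis of $\hat A$ with eigenvalues $a_i$, the left side of (11) is
$$\sum_{i,j}X_{ij}^2\big[H_i-G(a_i)f_0(a_i)^2f_0(a_j)^2\big].$$
The bracket is at least $H_i-G(a_i)$. By (10), it is also at least $H_i\phi(a_j)^2$. So the sum is at least $\max\{K\gamma\Lambda,N^2\}$, and (11) gives
$$\tfrac12K\gamma\Lambda+\tfrac12N^2\le CN\sqrt{\gamma\Lambda}+C\gamma\le\tfrac12N^2+C\gamma\Lambda.$$
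This is impossible for large $K$. ∎

**Lemma A.5 (The critical mode survives filtering).** *Let $\Lambda_\star=\sqrt m+\mu_\star/\mu$. There is an $X\succeq0$ with*
$$\|X\|_F\le4,\qquad\hat\mu(X)\ge\mu_\star-C\gamma\Lambda_\star,\qquad\mathcal F[X]\ge-C\gamma\Lambda_\star.$$

*Proof.* On symmetric matrices supported on the range of $\Pi$, define the positive definite operator $\mathcal L(X)=G(A)X+XG(A)$, with quadratic form $\mathcal L[X]$. Criticality and (5) give $|\mathcal W[X]|\le\mathcal L[X]$ there. So $\mathcal E$ is negative semidefinite on this space, and $X_\star$ lies in its kernel:
$$\Pi\,\mathcal W(X_\star)\,\Pi=\mathcal L(X_\star).$$
Put $H=G(A)+\gamma I$ on the range of $\Pi$, and extend its powers by zero. Then $HX_\star+X_\star H\succeq0$, so Lemma A.2 applies. Since $G(a)+\gamma\le C\max\{a,\gamma\}$, it gives
$$\|Z\|_F\le C\Lambda_\star,\qquad\|H^{1/2}X_\star\phi(A)\|_F^2\le C\gamma\Lambda_\star.\tag{12}$$

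**Step 1. Remove the small curvatures.** Let $Q=\mathbf 1_{[4\gamma,\infty)}(A)$, $Y=QX_\star Q$ and $R=X_\star-Y$. Use an eigenbasis of $A$ on the range of $\Pi$. If $a_j<4\gamma$, then $G(a_i)+G(a_j)\le CH_i\phi(a_j)^2$. Hence (12) gives
$$\mathcal L[R]\le2\sum_{j:\,a_j<4\gamma}\sum_i\big(G(a_i)+G(a_j)\big)(X_\star)_{ij}^2\le C\gamma\Lambda_\star.$$
The matrices $Y$ and $R$ have disjoint nonzero entries, and $X_\star$ lies in the kernel of $\mathcal E$. Therefore
$$\mathcal E[Y]=\mathcal E[R]\ge-2\mathcal L[R]\ge-C\gamma\Lambda_\star,\qquad\operatorname{tr}(AY^2)\ge\mu_\star-C\gamma\Lambda_\star.\tag{13}$$

Next put $S=\mathcal W(Y)\succeq0$ and $V=\Pi\mathcal W(R)\Pi$, so that $\Pi S\Pi=\mathcal L(X_\star)-V$. The bound $|\mathcal W[\cdot]|\le\mathcal L[\cdot]$ implies $\|\mathcal L^{-1/2}V\|_F^2\le\mathcal L[R]$. Since $H_iH_j\ge\gamma(G(a_i)+G(a_j))$, we get
$$\|H^{-1/2}VH^{-1/2}\|_F^2\le\mathcal L[R]/\gamma\le C\Lambda_\star.$$
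The entries of $H^{-1/2}\mathcal L(X_\star)H^{-1/2}$ are at most those of $Z$ in absolute value. So $\|H^{-1/2}SH^{-1/2}\|_F\le C\Lambda_\star$, and (6) gives
$$\|SH^{-1/2}\|_F^2\le C\Lambda_\star.\tag{14}$$

**Step 2. Transfer to the pool.** Apply Lemma A.3 with $(A',A'')=(A,\hat A)$ and $t=3\gamma$. The second bound in (12) also holds for $Y$, which is obtained from $X_\star$ by deleting entries. With (7) and (14), it gives
$$|\operatorname{tr}(Y\Psi S)|\le\|H^{1/2}Y\phi(A)\|_F\,\|\phi(A)^{-1}Q\Psi\|\,\|SH^{-1/2}\|_F\le C\gamma\Lambda_\star.$$
Now (8), (9) and (13) imply
$$\mathcal W[Y']-2\operatorname{tr}(G(\hat A)Y'^2)\ge-C\gamma\Lambda_\star,\qquad\hat\mu(Y')\ge\mu_\star-C\gamma\Lambda_\star.\tag{15}$$

**Step 3. Undo the filter.** On the range of $\hat Q=I-\Psi$ we have $I/2\preceq\Phi\preceq I$. Define $X=\Phi^{-1}Y'\Phi^{-1}$ there. Then $\Phi X\Phi=Y'$, $\|X\|_F\le4$ and $\hat\mu(X)\ge\hat\mu(Y')$. By (10),
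$$f_0(a)^{-2}f_0(a')^{-2}-1\le C\big(\phi(a)^2+\phi(a')^2\big)\qquad(a,a'\ge3\gamma).$$
Summing entrywise and using $G(a)\phi(a)^2\le C\gamma$, we obtain
$$\operatorname{tr}(G(\hat A)X^2)-\operatorname{tr}(G(\hat A)Y'^2)\le C\gamma+C\big\||\hat A|^{1/2}Y\hat Q\,\phi(\hat A)\big\|_F^2.\tag{16}$$

We have $\hat A^2\preceq2A^2+2\gamma^2I$ and $A^2\preceq2\hat A^2+2\gamma^2I$. The powers $1/2$ and $3/4$ are operator monotone by the Löwner–Heinz theorem. Applying them to the first and second inequality, respectively, gives
$$Q|\hat A|Q\preceq2AQ,\qquad\|\phi(A)^{-1}Q\hat Q\,\phi(\hat A)\|\le C.$$
The last term of (16) is therefore at most $C\|A^{1/2}Y\phi(A)\|_F^2\le C\gamma\Lambda_\star$. Combining (15) and (16) proves the lemma. ∎

*Proof of Proposition A.1.* By (10), the filtered mean satisfies
$$\tilde A\succeq\hat A_++(h-C\gamma)I\succ\hat A_+\succeq0$$
for large $C_1$. We may also assume $\gamma\le h\le1/2$.

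The operator $\mathcal W$ is represented by $\mathbb E[A_t\otimes A_t]+(c_b+2k_b-1)A\otimes A$. On $\Omega$, its empirical version $\hat{\mathcal W}$ is therefore within $C\gamma^{3/2}$ of it. By (4), the form of the unshifted samples $p(\hat A)A_ip(\hat A)$ is
$$\hat{\mathcal W}[p(\hat A)Xp(\hat A)]-2\operatorname{tr}\big(G(\hat Ap(\hat A)^2)X^2\big).$$
By (10), this is within $C\gamma\|X\|_F^2$ of $\mathcal F[X]$. By (2), the shift $hI$ adds
$$2hc_b\operatorname{tr}(\hat Ap(\hat A)^2X^2)+(c_bh^2-2sh)\|X\|_F^2.$$
Since $0<c_b\le1\le s\le C$, we conclude that
$$\mathcal F[X]-Ch\|X\|_F^2\le\tilde{\mathcal E}_{z_\star}[X]\le\mathcal F[X]+2h\hat\mu(X)-\big(\tfrac32h-C\gamma\big)\|X\|_F^2.\tag{17}$$

For (i), combine (17) with Lemma A.4 and fix $C_1$ large. Since $h\le C_1\zeta$, every $X\succeq0$ satisfies
$$\tilde{\mathcal E}_{z_\star}[X]\le-\gamma\|X\|_F^2+C\zeta\,\hat\mu(X).$$
Apply (3) to the filtered model, for which $\operatorname{tr}(\tilde AX^2)\ge\hat\mu(X)$. Increasing $z$ by at least $C_3\zeta$ removes the last term.

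For (ii), take $X$ from Lemma A.5. We have $\gamma\Lambda_\star\le2\zeta_\star\mu_\star$, $h\le C_1\zeta_\star\mu_\star$ and $\gamma\le\zeta_\star\mu_\star$. The hypothesis of (ii) forces $\zeta_\star\le B/C_3$, so $\hat\mu(X)\ge\mu_\star/2$ for large $C_3$. In particular $X\ne0$. By (17) and (3),
$$\tilde{\mathcal E}_z[X]\ge(C_3-C)\zeta_\star\mu_\star\ge16\gamma\ge\gamma\|X\|_F^2,$$
once $C_3$ is large enough. ∎

## B Proof of the Lower Bound

We build two laws that differ only in the bias of one random sign. The bias tilts a direction of small positive curvature toward a noisy direction of negative curvature.

*Proof of Theorem 4.2.*

**Step 1. One block.** For a large constant $K$, set
$$a_*=49\mu,\qquad m=\big\lfloor\tfrac12\log_2(1/\varepsilon)\big\rfloor,\qquad\gamma=\frac{K\varepsilon a_*}{\sqrt m},\qquad a_j=2^j\gamma\quad(1\le j\le m).$$
Then $a_m\le K\sqrt\varepsilon\,a_*$. We choose $K$ first and then take $\varepsilon$ and $\mu$ small. In an orthonormal basis $e_*,e_1,\dots,e_m,e_+,e_-$, put
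$$w=e_-+m^{-1/4}\sum_{j=1}^m\sqrt{a_j}\,e_j.$$
Let $s_1$ be the value of $s$ at $z=1$. The samples are
$$\operatorname{diag}(a_*,a_1,\dots,a_m,\gamma,-\gamma)+\xi_1\sqrt{2s_1a_*}\,e_*e_*^\top+\xi_2(e_*w^\top+we_*^\top)+\xi_3(e_+e_-^\top+e_-e_+^\top).$$
Here $\xi_1,\xi_2,\xi_3$ are independent signs. The first two are uniform, and $\mathbb E\xi_3=\tau$. The *null* block has $\tau=0$, and the *alternative* block has $\tau=\tau_1:=\gamma^{3/2}/2$. For small $\mu$, all samples have norm at most $3$.

On the span of $e_\pm$, the mean has one positive eigenvalue $a_0=\sqrt{\gamma^2+\tau^2}\in[\gamma,2\gamma]$. Its eigenvector is $e_0=\cos\theta\,e_++\sin\theta\,e_-$, where $\tan2\theta=\tau/\gamma$. Write $w_i=e_i^\top w$ for $0\le i\le m$. Then $w_0=0$ under the null, and $\gamma/25\le w_0^2\le\gamma/16$ under the alternative. After projection, $\xi_3$ contributes only a noise of variance $\nu\le\gamma/4$ in the direction $e_0e_0^\top$.

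**Step 2. The critical equation.** Let $z\in[1,2]$. By (5), the projected form $\mathcal E_z$ has a positive semidefinite top eigenmatrix. The form is invariant under the reflection $e_*\mapsto-e_*$. Averaging the eigenmatrix with its reflection gives a nonzero positive semidefinite top eigenmatrix $X=xe_*e_*^\top+Y$, with $Y$ supported on $e_0,\dots,e_m$. For matrices of this shape, (2) reads
$$\mathcal E_z[X]=-\psi(z)x^2+2x\sum_{i,j=0}^mw_iw_jY_{ij}-\sum_{i,j=0}^mD_{ij}Y_{ij}^2,$$
where
$$\psi(z)=2a_*(z-1)-c_ba_*^2,\qquad D_{ij}=s(a_i+a_j)-c_ba_ia_j+k_b(a_i-a_j)^2-\nu\mathbf 1_{i=j=0}.$$
Since all $a_i\le1/2$,
$$\tfrac12(a_i+a_j)\le D_{ij}\le C(a_i+a_j),\qquad|\partial_zD_{ij}|\le C(a_i+a_j).\tag{18}$$
Completing the square shows that the top eigenvalue of $\mathcal E_z$ has the sign of $F_\tau(z)-\psi(z)$, where
$$F_\tau(z)=\sum_{i,j=0}^m\frac{w_i^2w_j^2}{D_{ij}}\le\Big(\sum_{i=0}^m\sqrt{a_i}\Big)^2\le Ca_m<a_*.$$
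The first inequality uses $w_i^2\le a_i$ and (18). We have $\psi(1)<0$ and $\psi(2)\ge a_*$. By Proposition 3.2(a), the critical inverse LR $z_\tau$ lies in $(1,2)$ and solves $F_\tau(z_\tau)=\psi(z_\tau)$.

**Step 3. The curvature of the critical mode.** At $z_\tau$, a critical mode is proportional to $e_*e_*^\top+Y$ with $Y_{ij}=w_iw_j/D_{ij}$. Put $\pi_i=w_i^2/a_i$, so that $\sum_i\pi_i^2\le2$. By (18),
$$\|Y\|_F^2\le4\sum_{i,j}\pi_i\pi_j\frac{a_ia_j}{(a_i+a_j)^2}\le8\sum_{i,j}\pi_i\pi_j2^{-|i-j|}\le48.$$
Hence $\mu_\star\ge a_*/49=\mu$ for both blocks.

**Step 4. The thresholds are separated.** The terms of $F_\tau$ with $i,j\ge1$ do not depend on $\tau$, and the remaining terms vanish under the null. Thus
$$F_{\tau_1}(z)-F_0(z)\ge2w_0^2\sum_{j=1}^m\frac{w_j^2}{D_{0j}}\ge c\gamma\sqrt m.$$
So the function $\psi-F_0$ vanishes at $z_0$ and is at least $c\gamma\sqrt m$ at $z_{\tau_1}$. In particular, the null block is stable at $z_{\tau_1}$, which gives $z_{\tau_1}>z_0$. By (18), this function is $Ca_*$-Lipschitz on $[1,2]$. Therefore
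$$z_{\tau_1}-z_0\ge c\gamma\sqrt m/a_*=cK\varepsilon>2\varepsilon$$
for large $K$, since $c$ does not depend on $K$.

**Step 5. Many blocks.** Take the direct sum of $L=\lfloor d/(m+3)\rfloor$ independent blocks, padded with zeros. The assumption on $d$ gives $L\ge\lfloor\sqrt d\rfloor$ for small $\varepsilon$. Under $\mathbb P_0$ all blocks are null. Under $\mathbb P_l$ only block $l$ is alternative.

A direct sum is stable exactly when all its blocks are. So the critical inverse LR is $z_0$ under $\mathbb P_0$ and $z_{\tau_1}$ under each $\mathbb P_l$. A critical mode of a block attaining this value is also critical for the sum. All these laws therefore belong to the class in the theorem.

Let $\bar{\mathbb P}=L^{-1}\sum_{l=1}^L\mathbb P_l^{\otimes n}$. The likelihood ratio of one alternative block to a null block is $1+\tau_1\xi_3$. By independence of the blocks,
$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0^{\otimes n})=\frac{(1+\tau_1^2)^n-1}L.$$
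The event $E=\{1/\hat\eta>z_0+\varepsilon\}$ has probability at most $\delta$ under $\mathbb P_0^{\otimes n}$ and at least $1-\delta$ under $\bar{\mathbb P}$. Cauchy–Schwarz gives
$$(1-2\delta)^2\le\big(\bar{\mathbb P}(E)-\mathbb P_0^{\otimes n}(E)\big)^2\le\delta\,\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0^{\otimes n}).$$
Since $\delta\le1/4$, we get $e^{n\tau_1^2}\ge L/(4\delta)$. Hence
$$n\ge\frac4{\gamma^3}\log\frac L{4\delta}\ge c\,\frac{\log^{3/2}(1/\varepsilon)}{(\varepsilon\mu)^3}\log\frac d\delta.\qquad\blacksquare$$
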